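\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\St}{\mathcal{S}}

\begin{document}

\title{A short proof of Selgrade's theorem for affine flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An affine flow on a finite dimensional trivial vector bundle over a compact
chain transitive base has a linear lift with one extra dimension. Colonius and
Santana determined the Selgrade decomposition of this lift. A short proof of
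their theorem is given, based on the fact that the quotient by the hyperplane
at infinity is a line. As a complement, the indices in the decomposition are
shown to depend on the linear part only.
\end{abstract}

\noindent\textbf{Key words:} affine flows, Selgrade decomposition, chain
transitivity, exponential separation

\section{Introduction}

By Selgrade's theorem, a linear flow over a compact chain transitive base
splits into invariant subbundles, one for each chain recurrent component of the
projective flow. An affine flow $\Psi$ on $B\times H$ comes with two linear
flows, its linear part $\Phi$ on $B\times H$ and its lift $\Psi^{1}$ on
$B\times H\times\R$. The aim of this note is to derive the relation between
their decompositions by a short argument.

The linear theory goes back to Selgrade \cite{Selg75}; cf.\ also Salamon and
Zehnder \cite{SalZ88} and Colonius and Kliemann \cite{ColK00,ColK14}. The
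result for affine flows is due to Colonius and Santana \cite[Theorem
12]{ColS25}. For finite dimensional $H$ and compact chain transitive $B$ it
says that exactly one Selgrade bundle of $\Psi^{1}$, the central one, is not
contained in the hyperplane at infinity $B\times H\times\{0\}$. The central
bundle absorbs a possibly empty block of consecutive Selgrade bundles of
$\Phi$, and the others reappear unchanged. Related results are given by
Colonius \cite{Col23} for lifts of linear flows and by Colonius, Santana, and
Viscovini \cite{ColSV24} for linear control systems. An application to affine
control systems is found in \cite{ColS24}. We know of no proof of the general
theorem other than the original one.

That proof first shows that every Selgrade bundle of $\Phi$ lies in one of
$\Psi^{1}$, and characterizes proper inclusion by a dimension inequality
\cite[Lemma 10]{ColS25}. It then sorts the bundles according to whether they
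leave the hyperplane and whether they contain a bundle of $\Phi$. Two cases
result, each settled by a chain of inequalities and an argument by
contradiction \cite[Lemma 11]{ColS25}.

We take two ideas from \cite{ColS25}: the inclusion just mentioned, which is
reproved in one sentence, and the observation that only one dimension is added.
The simplification is to factor out the hyperplane before any sorting is done.
This writes $\R$ as a direct sum with one summand for each Selgrade bundle of
$\Psi^{1}$, see (\ref{line}). Existence and uniqueness of the central bundle,
its part at infinity, and its dimension are all read off from this formula. The
criterion for proper inclusion, the inequalities, and the case distinction are
not needed. We also spell out why the absorbed bundles are consecutive, and
replace the limit argument for the last assertion of the theorem by a
subtraction. Only two classical theorems are quoted, due to Conley and to
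Selgrade, and both already belong to the preliminaries of \cite{ColS25}.
Quotients by invariant subbundles are a familiar tool for dominated splittings;
cf., e.g., Bonatti, D\'{\i}az, and Pujals \cite{BDP03}.

The note is organized as follows. Section \ref{Section2} states the two
classical theorems. Section \ref{Section3} contains the theorem of Colonius and
Santana, Theorem \ref{Theorem_main}, and its complete proof. Section
\ref{Section4} is a complement which plays no role in that proof. It identifies
the absorbed block in terms of uniform stability of the linear part and ends
with an example.

\section{Preliminaries\label{Section2}}

Here we fix the terminology, which follows \cite{ColS25}, and state the results
to be used.

\subsection{Chain transitivity}

Consider a continuous flow $\Phi$ on a compact metric space $(X,d)$ and let
$\varepsilon,T>0$. Points $x_{0},\ldots,x_{n}\in X$, $n\geq1$, form an
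$(\varepsilon,T)$-chain from $x_{0}$ to $x_{n}$ if there are times $T_{i}\geq
T$ with $d(\Phi_{T_{i}}(x_{i}),x_{i+1})<\varepsilon$ for $0\leq i<n$. A nonvoid
set $Y\subset X$ is chain transitive if for all $x,y\in Y$ and
$\varepsilon,T>0$ some $(\varepsilon,T)$-chain in $X$ leads from $x$ to $y$.
The maximal chain transitive sets are the chain recurrent components. Since
chains can be concatenated, each chain transitive set lies in exactly one
component. For the next result cf.\ Conley \cite[Chapter II]{Con78} and Alongi
and Nelson \cite{AlonN07}.

\begin{theorem}
\label{Theorem_Conley}Every chain recurrent component of a flow on a compact
metric space is compact and invariant, and the chains joining its points can be
chosen within the component.
\end{theorem}

\subsection{Linear flows and their Selgrade bundles}

Throughout, $B$ is a compact metric space which is chain transitive for a flow
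$\theta$, and $H\neq\{0\}$ is a finite dimensional real Hilbert space. A flow
$\Phi_{t}(b,x)=(\theta_{t}b,\varphi(t,b,x))$ on $B\times H$ is linear if all
maps $\varphi(t,b,\cdot)$ are linear. A subbundle is a closed set $\V\subset
B\times H$ whose fibers $\V(b)\subset H$ are subspaces of a common dimension
$\dim\V$. The induced flow on $B\times\PP H$ is written as $\PP\Phi$, and
$\PP\V:=\{(b,\PP x)\mid0\neq x\in\V(b)\}$. On $\PP H$ we use the metric
$d(\PP x,\PP y)=\min\Vert x\pm y\Vert$ for unit vectors $x,y$, and on
$B\times\PP H$ the maximum metric.

A pair $(\V^{+},\V^{-})$ of nonzero complementary invariant subbundles is
exponentially separated if, for some $C,\mu>0$,
\begin{equation}
\Vert\varphi(t,b,x^{+})\Vert\leq Ce^{-\mu t}\Vert\varphi(t,b,x^{-})\Vert
\label{sep}
\end{equation}
for all $t\geq0$, $b\in B$, and unit vectors $x^{\pm}\in\V^{\pm}(b)$. We use
Selgrade's theorem in the following form; cf.\ \cite[Theorem 9.2.5]{ColK14} and
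\cite[Theorem 5.1.4]{ColK00}.

\begin{theorem}
\label{Theorem_Selgrade}For a linear flow $\Phi$ on $B\times H$ there is a
continuous decomposition
\[
B\times H=\V_{1}\oplus\cdots\oplus\V_{\ell}
\]
into nonzero invariant subbundles, the Selgrade bundles, such that
$\PP\V_{1},\ldots,\PP\V_{\ell}$ are the chain recurrent components of
$\PP\Phi$. They can be numbered so that the exponentially separated pairs are
precisely $(\V_{1}\oplus\cdots\oplus\V_{k},\,\V_{k+1}\oplus\cdots\oplus
\V_{\ell})$, $1\leq k<\ell$.
\end{theorem}

We always use this numbering, which is also the order of the components as
Morse sets. By (\ref{sep}), nonzero vectors $x\in\V_{i}(b)$ and $y\in\V_{k}(b)$
satisfy
\begin{equation}
\lim_{t\rightarrow\infty}\frac{\Vert\varphi(t,b,x)\Vert}{\Vert\varphi
(t,b,y)\Vert}=0\quad\text{if }i<k. \label{order}
\end{equation}

\section{The Selgrade decomposition for affine flows\label{Section3}}

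In this section we introduce the lift of an affine flow and determine its
Selgrade bundles.

\begin{definition}
An affine flow on $B\times H$ is a continuous flow of the form
\[
\Psi_{t}(b,x)=(\theta_{t}b,\varphi(t,b,x)+g(t,b)),
\]
where $\Phi=(\theta,\varphi)$ is a linear flow, called the linear part of
$\Psi$. With $H^{1}:=H\times\R$, the lift of $\Psi$ to $B\times H^{1}$ is
\[
\Psi_{t}^{1}(b,x,r)=(\theta_{t}b,\varphi(t,b,x)+r\,g(t,b),r).
\]
\end{definition}

This includes the affine flows of \cite{ColS25}, for which $g(t,b)=\int_{0}
^{t}\varphi(t-s,\theta_{s}b,f(b)(s))\,ds$. The lift is continuous and linear on
fibers. It satisfies the flow identities on the level $r=1$, where it is a copy
of $\Psi$, and this level spans $H^{1}$. Hence $\Psi^{1}$ is a linear flow.

Put $H^{1,0}:=H\times\{0\}$ and $H^{1,1}:=H^{1}\setminus H^{1,0}$. The Selgrade
bundles $\V_{1},\ldots,\V_{\ell}$ of $\Phi$ give the subbundles at infinity
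$\V_{i}^{\infty}:=\V_{i}\times\{0\}$. The map $h^{1}(b,x):=(b,\PP(x,1))$ embeds
$B\times H$ into the projective Poincar\'{e} bundle $B\times\PP H^{1}$.

\begin{theorem}[Colonius and Santana]
\label{Theorem_main}Let $\Psi$ be an affine flow on $B\times H$, with $B$
compact and chain transitive and $\dim H<\infty$.

(i) Exactly one Selgrade bundle $\V_{c}^{1}$ of $\Psi^{1}$ meets $B\times
H^{1,1}$. There are $\ell^{+},\ell^{0}\geq0$ with $\ell^{+}+\ell^{0}\leq\ell$
such that the ordered Selgrade decomposition of $\Psi^{1}$ is
\begin{equation}
B\times H^{1}=\V_{1}^{\infty}\oplus\cdots\oplus\V_{\ell^{+}}^{\infty}\oplus
\V_{c}^{1}\oplus\V_{\ell^{+}+\ell^{0}+1}^{\infty}\oplus\cdots\oplus\V_{\ell
}^{\infty}. \label{Sel}
\end{equation}

(ii) One has $\V_{c}^{1}\cap(B\times H^{1,0})=\bigoplus_{i=\ell^{+}+1}
^{\ell^{+}+\ell^{0}}\V_{i}^{\infty}=:\V_{c}^{\infty}$.

(iii) One has $\dim\V_{c}^{1}=1+\dim\V_{c}^{\infty}$. In particular,
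$\dim\V_{c}^{1}=1$ if and only if $\V_{c}^{1}\cap(B\times H^{1,0})$ is the zero
section.

(iv) If $h^{1}(\V_{i})$ is chain transitive for $\PP\Psi^{1}$, then
$\V_{i}^{\infty}\subset\V_{c}^{1}$.
\end{theorem}

\begin{proof}
Identify $H$ isometrically with $H^{1,0}$. Then $\Phi$ is a restriction of
$\Psi^{1}$ and $\V_{i}^{\infty}=\V_{i}$. Let $\W_{1},\ldots,\W_{m}$ be the
Selgrade bundles of $\Psi^{1}$. Chains for $\PP\Phi$ are chains for
$\PP\Psi^{1}$, so each $\V_{i}$ lies in a unique $\W_{j(i)}$. The map $i\mapsto
j(i)$ is nondecreasing, because (\ref{order}) holds for both flows and a ratio
and its reciprocal cannot both tend to $0$.

Let $\U_{k}\subset\W_{k}$ be the sum, possibly zero, of the $\V_{i}$ with
$j(i)=k$. For every $b\in B$ we have $H^{1}=\bigoplus_{k}\W_{k}(b)$ and
$H=\bigoplus_{k}\U_{k}(b)$, hence
\begin{equation}
\bigoplus_{k=1}^{m}\W_{k}(b)/\U_{k}(b)\;\cong\;H^{1}/H\;\cong\;\R, \label{line}
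\end{equation}
the isomorphism being induced by the last coordinate $r$. Thus one summand, say
for $k=c$, is mapped isomorphically onto $\R$ and all others vanish. The index
$c$ does not depend on $b$, since subbundles have constant dimension. In other
words,
\begin{equation}
\W_{c}\cap(B\times H)=\U_{c},\qquad\dim\W_{c}=1+\dim\U_{c},\qquad\W_{k}\subset
B\times H\ \text{ for }k\neq c. \label{result}
\end{equation}

For $k\neq c$, Theorem \ref{Theorem_Conley} joins the points of $\PP\W_{k}$ by
chains within $\PP\W_{k}\subset B\times\PP H$, and these are chains for
$\PP\Phi$. So $\W_{k}\subset\V_{i}\subset\W_{j(i)}$ for some $i$, which forces
$\W_{k}=\V_{i}$. Now put
\[
\V_{c}^{1}:=\W_{c},\qquad\ell^{+}:=\#\{i\mid j(i)<c\},\qquad\ell^{0}:=\#\{i\mid
j(i)=c\}.
\]
As $j$ is nondecreasing, the decomposition $\W_{1}\oplus\cdots\oplus\W_{m}$ is
(\ref{Sel}) and $\U_{c}=\V_{c}^{\infty}$. With (\ref{result}) this proves
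(i)--(iii).

In (iv), the chain transitive set $h^{1}(\V_{i})$ lies in one component
$\PP\W_{k}$, and $k=c$ by (\ref{result}). For $x\in\V_{i}(b)$ the subspace
$\W_{c}(b)$ therefore contains $(x,1)$ and $(0,1)$, and hence their difference
$(x,0)$.
\end{proof}

\section{Uniform stability and the central Selgrade bundle\label{Section4}}

Theorem \ref{Theorem_main} does not specify $\ell^{+}$ and $\ell^{0}$. They
have been studied for split and for uniformly hyperbolic affine flows in
\cite[Sections 4 and 5]{ColS25}, and for linear control systems in
\cite[Theorem 5.3]{ColSV24}. In this section we determine them under the
assumptions of Theorem \ref{Theorem_main} alone.

Call an invariant subbundle $\V$ of $\Phi$ uniformly stable if there are
$K,\alpha>0$ with $\Vert\varphi(t,b,x)\Vert\leq Ke^{-\alpha|t|}\Vert x\Vert$
for all $(b,x)\in\V$ and $t\geq0$. Call it uniformly unstable if such an
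estimate holds for $t\leq0$. Only the zero section has both properties.

\begin{theorem}
\label{Theorem_indices}In the situation of Theorem \ref{Theorem_main},
$\ell^{+}$ is the largest $p\in\{0,\ldots,\ell\}$ for which $\V_{1}\oplus
\cdots\oplus\V_{p}$ is uniformly stable, and $\ell^{+}+\ell^{0}$ is the
smallest $q\in\{0,\ldots,\ell\}$ for which $\V_{q+1}\oplus\cdots\oplus\V_{\ell
}$ is uniformly unstable. In particular, $\ell^{+}$ and $\ell^{0}$ depend only
on $\Phi$.
\end{theorem}

\begin{proof}
Time reversal preserves chain transitivity (cf.\ \cite[Proposition
2.1]{ColSV24}) and exchanges the members of an exponentially separated pair.
Hence it reverses the order of the Selgrade bundles, and each step below has a
counterpart for unstable subbundles.

\textbf{Step 1:} The bundle $\V_{1}\oplus\cdots\oplus\V_{\ell^{+}}$ is
uniformly stable.

Let $w(b)\in\V_{c}^{1}(b)$ be the central component of $(0,1)$ in (\ref{Sel}).
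Its last coordinate is $1$, and by continuity $\Vert w(b)\Vert\leq K$ for some
$K$ and all $b$. Given $t\geq0$, let $v\in\V_{c}^{1}(b)$ be the vector which
$\Psi_{t}^{1}$ maps to $w(\theta_{t}b)$. Its last coordinate is also $1$, so
$\Vert v\Vert\geq1$. For a unit vector $x\in(\V_{1}\oplus\cdots\oplus
\V_{\ell^{+}})(b)$, exponential separation for $\Psi^{1}$ gives
\[
\Vert\varphi(t,b,x)\Vert\leq Ce^{-\mu t}\,\Vert w(\theta_{t}b)\Vert/\Vert
v\Vert\leq CKe^{-\mu t}.
\]

\textbf{Step 2:} If $p\geq1$ and $\St:=\V_{1}\oplus\cdots\oplus\V_{p}$ is
uniformly stable, then $p\leq\ell^{+}$.

We use the standard device of invariant cones. Let $\St^{\prime}:=\V_{p+1}
\oplus\cdots\oplus\V_{\ell}$ and let $s=s(t,b)>0$ be the norm of
$\varphi(t,b,\cdot)$ on $\St(b)$. By stability and (\ref{sep}) there is $T>0$
such that
\[
s\leq1/4\quad\text{and}\quad\Vert\varphi(t,b,y)\Vert\geq2s\Vert y\Vert
\quad\text{for }t\geq T,\ b\in B,\ y\in\St^{\prime}(b).
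\]
Let $M>0$ bound the components of $g(t,b)$ in $\St(\theta_{t}b)$ and
$\St^{\prime}(\theta_{t}b)$ for $(t,b)\in[T,2T]\times B$. Define a continuous
function $\rho:B\times\PP H^{1}\rightarrow[0,\infty]$ by
\[
\rho(b,\PP(x+y,r)):=\frac{\Vert x\Vert}{\Vert y\Vert+2M|r|},\qquad x\in
\St(b),\ y\in\St^{\prime}(b).
\]
It is infinite exactly on $\PP(\St\times\{0\})$. For $t\in[T,2T]$ the image
$(x^{\prime}+y^{\prime},r)$ of $(x+y,r)$ under $\Psi_{t}^{1}$ satisfies
\[
\Vert x^{\prime}\Vert\leq s\Vert x\Vert+M|r|,\qquad\Vert y^{\prime}\Vert
+2M|r|\geq2s\Vert y\Vert+M|r|\geq2s(\Vert y\Vert+2M|r|).
\]
Therefore $\rho\circ\PP\Psi_{t}^{1}\leq(\rho+1)/2$. Choose $R>1$ such that
$\{\rho\leq R\}$ contains a point of $\PP\V_{c}^{1}$, for instance one with
$r\neq0$. Every $t\geq T$ is a sum of numbers in $[T,2T]$, so $\PP\Psi_{t}^{1}$
maps $\{\rho\leq R\}$ into $\{\rho\leq(R+1)/2\}$. The latter compact set has a
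distance $\varepsilon>0$ from $\{\rho\geq R\}$, hence no $(\varepsilon
,T)$-chain leaves $\{\rho\leq R\}$. It follows that $\rho\leq R$ on the chain
transitive set $\PP\V_{c}^{1}$, and so $\V_{p}^{\infty}\not\subset\V_{c}^{1}$.
Thus $p\leq\ell^{+}$ or $p>\ell^{+}+\ell^{0}$. In the second case the
counterpart of Step 1 would make $\V_{p}$ uniformly unstable, which is
impossible.

The two steps prove the formula for $\ell^{+}$, and their counterparts prove
the formula for $\ell^{+}+\ell^{0}$.
\end{proof}

For uniformly hyperbolic affine flows the central bundle is known to be one
dimensional \cite[Theorem 26]{ColS25}. We obtain this together with a converse.

\begin{corollary}
In the situation of Theorem \ref{Theorem_main}, $\dim\V_{c}^{1}=1$ if and only
if $B\times H$ is the direct sum of a uniformly stable and a uniformly unstable
subbundle of $\Phi$.
\end{corollary}

\begin{proof}
If $\dim\V_{c}^{1}=1$, then $\ell^{0}=0$ and Theorem \ref{Theorem_indices}
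provides the two subbundles. Conversely, two such subbundles are exponentially
separated unless one of them is zero. By Theorem \ref{Theorem_Selgrade} they
equal $\V_{1}\oplus\cdots\oplus\V_{p}$ and $\V_{p+1}\oplus\cdots\oplus\V_{\ell
}$ for some $p\in\{0,\ldots,\ell\}$. Theorem \ref{Theorem_indices} yields
$\ell^{+}+\ell^{0}\leq p\leq\ell^{+}$, so $\ell^{0}=0$.
\end{proof}

\begin{example}
The affine control system
\[
\dot{x}=(u-\tfrac{1}{2})x+1,\quad\dot{y}=(u+\tfrac{1}{2})y+u,\quad\dot
{z}=(u+2)z+1,\qquad u(t)\in[-1,1],
\]
generates an affine flow over the shift on the space of controls, which is
compact and chain transitive in the weak$^{\ast}$ topology; cf.\ \cite[Chapter
4]{ColK00}. For the linear part the common factor $\exp\int_{0}^{t}u$ cancels
in (\ref{sep}), so the coordinate axes give the Selgrade bundles $\V_{1}
,\V_{2},\V_{3}$. The bundle $\V_{3}$ is uniformly unstable. The controls
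$u\equiv1$ and $u\equiv-1$ show that $\V_{1}$ is not uniformly stable and that
$\V_{2}$ is not uniformly unstable. Hence $\ell^{+}=0$ and $\ell^{0}=2$, and
the lift has the Selgrade decomposition $\V_{c}^{1}\oplus\V_{3}^{\infty}$ with
$\dim\V_{c}^{1}=3$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AlonN07} J.M. Alongi and G.S. Nelson, \emph{Recurrence and Topology},
Graduate Studies in Mathematics 85, Amer. Math. Soc., 2007.

\bibitem{BDP03} C. Bonatti, L.J. D\'{\i}az, and E.R. Pujals, A $C^{1}$-generic
dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many
sinks or sources, Ann. of Math. 158 (2003), 355--418.

\bibitem{Col23} F. Colonius, On the global behavior of linear flows, Proc.
Amer. Math. Soc. 151 (2023), 135--149.

\bibitem{ColK00} F. Colonius and W. Kliemann, \emph{The Dynamics of Control},
Birkh\"{a}user, 2000.

\bibitem{ColK14} F. Colonius and W. Kliemann, \emph{Dynamical Systems and
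Linear Algebra}, Graduate Studies in Mathematics 158, Amer. Math. Soc., 2014.

\bibitem{ColS25} F. Colonius and A.J. Santana, Chain recurrence and Selgrade's
theorem for affine flows, J. Dynam. Differential Equations 37 (2025),
1355--1382; arXiv:2305.12758.

\bibitem{ColS24} F. Colonius and A.J. Santana, Strong chain control sets and
affine control systems, arXiv:2407.18765.

\bibitem{ColSV24} F. Colonius, A.J. Santana, and E.C. Viscovini, Chain
controllability of linear control systems, SIAM J. Control Optim. 62 (2024),
2387--2411; arXiv:2312.14595.

\bibitem{Con78} C. Conley, \emph{Isolated Invariant Sets and the Morse Index},
CBMS Regional Conference Series in Mathematics 38, Amer. Math. Soc., 1978.

\bibitem{SalZ88} D. Salamon and E. Zehnder, Flows on vector bundles and
hyperbolic sets, Trans. Amer. Math. Soc. 306 (1988), 623--649.

\bibitem{Selg75} J.F. Selgrade, Isolated invariant sets for flows on vector
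bundles, Trans. Amer. Math. Soc. 203 (1975), 359--390.

\end{thebibliography}

\end{document}
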